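\documentclass{article}

\usepackage{amssymb,amsmath}

\title{Implication-Free Extensions of\\ Intuitionistic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\To{\Rightarrow}
\def\sq{\sqsubseteq}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\def\IEL{{\sf IEL}}
\def\PA{{\sf PA}}
\def\Ax{{\cal A}}
\def\conf#1{\langle #1\rangle}
\def\Meet{\mbox{\sc Meet}}
\def\Less{\mbox{\sc Less}}
\def\Next{\mbox{\sc Next}}
\def\Read{\mbox{\sc Read}}
\def\Write{\mbox{\sc Write}}

\begin{document}
\maketitle

\begin{abstract}
We consider extensions of the intuitionistic epistemic logic \IEL\ by axiom schemes
written as sequents in $\wedge$, $\vee$, $\bot$ and $K$, without implication. We prove
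that all of them have the finite model property, so those given by finitely many schemes
are decidable. We then construct one finitely axiomatized extension of this kind to which
every set provably recursive in Peano arithmetic is reducible in polynomial time. This
logic is decidable, but no decision procedure for it provably terminates in Peano
arithmetic, and its finite model property is unprovable there.
\end{abstract}

\section{Introduction}

The logic \IEL\ of S.~Artemov and T.~Protopopescu \cite{ArtProt} adds to intuitionistic
propositional logic a modality $K$, read as ``it is verified that'', and three axioms:
\begin{itemize}
\item $K(F\to G)\to(KF\to KG)$ \quad (distribution)
\item $F\to KF$ \quad (co-reflection)
\item $\neg K\bot$ \quad (consistency)
\end{itemize}
Its only rule is Modus Ponens. V.~Krupski and A.~Yatmanov \cite{KrYa} found a cut-free
sequent calculus for \IEL\ and proved that the logic is {\sf PSPACE}-complete.

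Co-reflection and consistency can be written as sequents $p\To Kp$ and $K\bot\To\bot$ in
which implication does not occur. The calculus of \cite{KrYa} absorbs them into its rules
$(KI_1)$ and $(U)$. Many other assumptions about verification have the same form, for
example
$$
KKp\To Kp,\qquad K(p\vee q)\To Kp\vee Kq,\qquad K(p\vee Kq)\To Kp\vee KKq .
$$
The first says that verifications compose. The other two say that certain verifications
of disjunctions select a disjunct. What happens to decidability and complexity when
arbitrary implication-free sequents are added to \IEL?

Without $K$ the question is empty, since such a sequent is either provable or makes the
logic inconsistent. If implication is allowed, decidability can be lost: there is an
undecidable superintuitionistic calculus \cite{Sheh}, and \IEL\ with its axioms is
conservative over it (erase $K$).

We show that the implication-free case lies between these extremes. Every extension of
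\IEL\ by implication-free sequents has the finite model property, and it is decidable if
the sequents are finitely many (Theorem \ref{FMP}). On the other hand, one fixed finite
set of such sequents gives a logic to which every set provably recursive in Peano
arithmetic \PA\ reduces in polynomial time (Theorem \ref{MAIN}). So even this single
instance of the first theorem is unprovable in \PA\ (Corollary \ref{INDEP}).

The polynomial bound of \cite{KrYa} comes from monotone derivations, whose antecedents
grow inside a finite set of subformulas. New initial sequents take us out of that set. We
replace it by the infinite set of its $\{\vee,K\}$-combinations, which is
better-quasi-ordered because of co-reflection (Section \ref{SFMP}). For the lower bound
we use such combinations as the data of a programming language (Section \ref{SPROG}).
Programs are translated into axiom schemes (Section \ref{SAX}), one program interprets
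the others (Section \ref{SUNIV}), and programs can count down and up through the ordinals
below $\varepsilon_0$ (Section \ref{SORD}).

Obtaining a finite quotient from well-quasi-ordered contexts is an idea of Ehrenfeucht,
Haussler and Rozenberg \cite{EHR}. It is used for residuated structures in
\cite{BlvA,CaGa}, where \cite{CaGa} also treats arbitrary division-free equations over
the varieties considered there. The closest modal result is due to Jiewertz \cite{Jie}.
He derives from Kruskal's theorem the finite model property of classical logics given by
certain path conditions, such as $\Box^mp\to\Box^np$ with $0<m<n$. Kruskal's theorem also
gives the decidability of {\sf IK4} \cite{Pia}, and the extensions of {\sf K4} by modal
reduction principles have the finite model property \cite[Theorem 11.49]{ChZa}. Our axioms
may have any number of variables and any nesting of $\wedge$, $\vee$ and $K$. The
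additional step in our proof is a finiteness property of prime ideals, which lets the
quotient preserve intuitionistic implication.

The lower bound follows the scheme of computing a fast-growing function, spending its
value as a budget, and computing the inverse function \cite{ChSc,Schn}. This scheme was
carried up to $\varepsilon_0$ for priority channel systems in \cite{HSS}, and Decker and
Thoma \cite{DeTh} reached the same level for a temporal logic with data. We need a
different encoding, because disjunction is idempotent, there is only one modality, and
axiom schemes have no constants. The order on our data is closely related to the tree
homomorphism order studied in \cite{ChPa}.

\section{Extensions of \IEL\ by initial sequents}

Formulas are built from variables and $\bot$ by $\wedge$, $\vee$, $\to$ and $K$. A sequent
$\Gamma\To F$ is identified with the formula $\wedge\Gamma\to F$. It is {\em
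implication-free} if $\to$ occurs neither in $\Gamma$ nor in $F$. For a set $\Ax$ of
sequents, $\IEL+\Ax$ is \IEL\ with all substitution instances of the members of $\Ax$ as
new axioms. Equivalently, one adds these instances as initial sequents to the calculus of
\cite{KrYa} with cut and weakening.

A {\em frame} is a triple $(W,\le,E)$ where $\le$ is a preorder, $E\subseteq{\le}$, every
point has an $E$-successor, and $w'\le wEv\le v'$ implies $w'Ev'$. Valuations and forcing
are intuitionistic, and $w\Vdash KF$ iff all $E$-successors of $w$ force $F$. We say that
$w$ {\em refutes} $F$ if $w\nVdash F$. Refutation is inherited downward.

A sequent {\em holds at} $w$ if $w$ forces its succedent or refutes a member of its
antecedent. It is {\em valid} in a frame if it holds at all points under all valuations.
If $\Ax$ is valid in a frame, then so is $\IEL+\Ax$. The logic $\IEL+\Ax$ has the {\em
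finite model property} if each of its non-theorems is refuted in a finite frame that
validates $\Ax$.

We shall present frames by directed graphs in which some edges are called {\em steps} and
every point has an outgoing step. Then $w\le v$ means that there is a path from $w$ to
$v$, and $wEv$ means that there is such a path containing a step.

An {\em \IEL-algebra} is a Heyting algebra with an operation $K$ such that
\begin{equation}\label{ALG}
x\le Kx,\qquad K(x\wedge y)=Kx\wedge Ky,\qquad K0=0 .
\end{equation}
The Lindenbaum algebra of $\IEL+\Ax$ is an \IEL-algebra that validates $\Ax$. A finite
\IEL-algebra is isomorphic to the algebra of upward closed sets of a finite frame: take
the prime filters ordered by inclusion, with $wEv$ iff $K^{-1}(w)\subseteq v$ (see
\cite{WoZa}).

\section{All implication-free extensions have the finite model property}\label{SFMP}

A quasi-order is a {\em wqo} if every infinite sequence in it has $i<j$ with $x_i\le x_j$.
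The product of two wqos is a wqo. Every subset $X$ of a wqo has a finite {\em basis}, that
is, a finite subset such that each element of $X$ is above one of its members.

Consider finite rooted trees with labels from a fixed finite set. A tree $s$ {\em embeds}
in $t$ if some map from the nodes of $s$ to the nodes of $t$ preserves labels and takes
proper descendants to proper descendants. These trees are better-quasi-ordered
\cite{Lav}, and the subsets of a better-quasi-order form a wqo under domination
\cite{NW}. We use these two results in the following form.

\begin{theo}[Nash-Williams, Laver]\label{BQO}
For every infinite sequence $X_0,X_1,\ldots$ of sets of such trees there are $i<j$ such
that each tree in $X_i$ embeds in some tree in $X_j$.
\end{theo}

Fix an \IEL-algebra and a finite subset $\Sigma$ of it containing $0$ and $1$. Let $T$ be
the closure of $\Sigma$ under $\vee$ and $K$, and let $D$ be the set of finite meets of
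elements of $T$. By distributivity and (\ref{ALG}), $D$ is closed under $\wedge$, $\vee$
and $K$. A {\em context} is a map $D\to D$ that is a finite, possibly empty, composition
of $K$ and of maps $x\mapsto t\vee x$ with $t\in T$. Contexts preserve binary meets. We
order them pointwise.

\begin{lem}\label{WQO}
The set $T$, the set of contexts, and the set of prime ideals of $D$ ordered by inclusion
are wqos.
\end{lem}
\proof View terms built by $\vee$ and $K$ from the elements of $\Sigma$ and one variable
as labelled trees. If $s$ embeds in $t$, then $s(a)\le t(a)$ for all $a\in D$. Indeed,
the root of $s$ goes to the root of a subterm $t'$ with the same head symbol. We have
$t'(a)\le t(a)$, because the value of $\vee$ or $K$ is above its arguments. Each immediate
subterm of $s$ embeds in an immediate subterm of $t'$, so $s(a)\le t'(a)$ by induction.
Theorem \ref{BQO}, applied to singletons, now gives the first two claims.

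For a prime ideal $P$, let $X_P$ be the set of closed terms with values in $P$. If each
tree in $X_P$ embeds in a tree in $X_{P'}$, then $P\cap T\subseteq P'$. An element of $P$
is a finite meet of elements of $T$, and one of them lies in $P$ by primality. Hence
$P\subseteq P'$, and Theorem \ref{BQO} applies again. \fin

\begin{lem}\label{CONG}
There is a congruence of $(D,\wedge,\vee,K)$ with finitely many classes $[x]$ such that,
for all $x\in D$ and $b\in\Sigma$,
\begin{equation}\label{REFL}
[x]\le[b]\quad\mbox{iff}\quad x\le b .
\end{equation}
\end{lem}
\proof For each $b\in\Sigma$ choose a finite basis of the set of prime ideals containing
$b$. Let ${\cal P}$ be the union of these bases. By the prime ideal theorem, if $x\not\le
b$, then some $P\in{\cal P}$ contains $b$ but not $x$.

For $P\in{\cal P}$ and $x\in D$, let $N_P(x)$ be the set of contexts $f$ with $f(x)\notin
P$. Put $x\sim y$ if $N_P(x)=N_P(y)$ for all $P\in{\cal P}$. Since $P$ is prime and
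contexts preserve meets,
\begin{equation}\label{MEETS}
N_P(x\wedge y)=N_P(x)\cap N_P(y).
\end{equation}
So $\sim$ is compatible with $\wedge$. It is compatible with $K$ and with joins by
elements of $T$, because contexts are closed under composition. By distributivity it is
compatible with all joins.

The set of pairs $(f,t)$ with $t\in T$ and $f(t)\notin P$ is upward closed in a wqo. Let
$(f_1,t_1),\ldots,(f_n,t_n)$ be its basis. For $t\in T$, the set $N_P(t)$ consists of the
contexts above some $f_i$ with $t_i\le t$. So $N_P$ takes finitely many values on $T$,
and by (\ref{MEETS}) on $D$. Thus $\sim$ has finitely many classes.

Finally, suppose $[x]\le[b]$, that is, $x\vee b\sim b$. The identity context shows that
every $P\in{\cal P}$ containing $b$ contains $x$. Hence $x\le b$. The converse is
trivial. \fin

\begin{theo}\label{FMP}
For every set $\Ax$ of implication-free sequents, $\IEL+\Ax$ has the finite model
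property. If $\Ax$ is finite, then $\IEL+\Ax$ is decidable.
\end{theo}
\proof Let $F$ be a non-theorem. In the Lindenbaum algebra of $\IEL+\Ax$, let $\Sigma$
consist of $0$, $1$ and the values of the subformulas of $F$. The quotient $D/{\sim}$ is a
finite distributive lattice, hence a Heyting algebra. The conditions (\ref{ALG}) and the
sequents of $\Ax$ are identities in the signature $\wedge,\vee,0,1,K$. So they pass to $D$
and to $D/{\sim}$.

If $a$, $b$ and $a\to b$ belong to $\Sigma$, then by (\ref{REFL}), for every $x\in D$,
$$
[x]\wedge[a]\le[b]\iff x\wedge a\le b\iff x\le a\to b\iff[x]\le[a\to b].
$$
So $[a\to b]=[a]\to[b]$. Give each variable $p$ of $F$ the value $[p]$. By induction each
subformula $G$ of $F$ gets the value $[G]$, and $[F]\ne[1]$ by (\ref{REFL}).

If $\Ax$ is finite, search in parallel for a derivation of $F$ and for a finite frame that
validates $\Ax$ and refutes $F$. \fin

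\com The proof does not use $K0=0$, and it works unchanged for finitely many modalities
with distribution and co-reflection. It also covers axioms that are disjunctions of
implication-free sequents, such as $(p\to q)\vee(q\to p)$. For these, first factor the
Lindenbaum algebra by a prime filter that omits $F$; filters define congruences by
co-reflection. The axiom then says that, under each assignment, one of finitely many
inequalities holds. This property passes to $D$ and to $D/{\sim}$.

\section{Clause programs}\label{SPROG}

A {\em clause} is a formula built from variables and $\bot$ by $\vee$ and $K$. The {\em
parts} of a clause are its subformulas and $\bot$. Its {\em inner parts} are $\bot$ and the
subformulas that occur in the scope of $K$. We write $B\sq A$ for $\IEL\vdash B\to A$, and
compare tuples componentwise. If $U$ is a part of $A$, then $U\sq A$. If $U$ is an inner
part, then $KU\sq A$. Both facts follow from co-reflection and consistency.

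The {\em clause frame} has clauses as points. It has steps from $KA$ to $A$ and from every
clause to $\bot$, and ordinary edges from $A\vee B$ to $A$ and to $B$. Thus $A\le U$ means
that $U$ is a part of $A$, and $AEU$ means that $U$ is an inner part. Under the {\em
standard valuation}, a variable $c$ is refuted exactly at the points $\le c$.

\begin{lem}\label{CL}
Under the standard valuation, $A\nVdash B$ iff $B\sq A$. In particular, $c\sq A$ iff $c$
occurs in $A$, and $KB\sq A$ iff $B\sq U$ for some inner part $U$ of $A$.
\end{lem}
\proof By induction $A\nVdash A$, so $B\sq A$ implies $A\nVdash B$ by soundness. The
converse is proved by induction on $B$. The only nontrivial case is $B=KB'$. Then an inner
part $U$ of $A$ refutes $B'$, so $KB'\sq KU\sq A$. \fin

Fix an infinite set of variables, called {\em letters}, whose complement is also infinite.

\begin{defin}\rm
A {\em program} has finitely many {\em states}, which are letters, among them a start
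state and a final state. It has finitely many {\em registers} $x_1,x_2,\ldots$, which hold
clauses built from letters. It has finitely many instructions, each leading from a state
to a state and performing one of the following operations, where $c$ is a letter:
\begin{itemize}
\item $x_i:=\bot$, \ $x_i:=c$, \ $x_i:=x_j$, \ $x_i:=x_j\vee x_l$, \ $x_i:=Kx_j$;
\item {\em pop} $x_i$: replace the content of $x_i$ by any of its inner parts;
\item {\em test} that $c$ occurs in $x_i$;
\item {\em check} a tuple of distinct registers.
\end{itemize}
An {\em input} consists of the initial contents of the registers and, for each check
instruction, a finite {\em table} of tuples of clauses built from letters. A check
succeeds if some row of its table is $\sq$ the tuple of contents. A failed test or check
blocks the run. The program {\em accepts} the input if some run leads from the start state
to the final state.

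A program without checks is {\em plain}. A plain program {\em halts} if it accepts when
all registers initially hold $\bot$.
\end{defin}

Programs are nondeterministic, and no operation tests for the absence of anything. An
input may contain letters that the program does not mention.

\section{Programs are expressible by initial sequents}\label{SAX}

\begin{theo}\label{SIM}
For every program $\Pi$ there are a finite set $\Ax$ of implication-free sequents and a
polynomial-time map from inputs to implication-free sequents such that $\Pi$ accepts an
input iff its image is derivable in $\IEL+\Ax$.
\end{theo}

The proof takes up this section. We first replace instructions by rewriting rules. Let $C$
consist of the letters mentioned in $\Pi$, including its states, and a new state $q_e$ for
each check instruction $e$. Add a register for the current state. For each $c\in C$ add a
register that holds $c$ and is never changed. Let $m$ be the resulting number of
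registers. A {\em configuration} is an $m$-tuple of clauses built from letters.

A {\em rule} has the form $L\mapsto R^1,\ldots,R^h$, where $L$ and the $R^j$ are
$m$-tuples of clauses. Each $L_i$ is $x_i$, or $x_i\vee c$ with $c\in C$, or $Kx_i$. The
$R^j$ contain only the variables $x_1,\ldots,x_m$, which are not letters. To apply the
rule to $s=(A_1,\ldots,A_m)$, choose $B=(B_1,\ldots,B_m)$ as follows:
\begin{itemize}
\item if $L_i=x_i$, then $B_i=A_i$;
\item if $L_i=x_i\vee c$, then $c$ must occur in $A_i$, and $B_i=A_i$;
\item if $L_i=Kx_i$, then $B_i$ is an inner part of $A_i$.
\end{itemize}
The {\em results} are the configurations $R^j[B]$ obtained by substituting $B_i$ for
$x_i$. Note that $L[B]\sq s$.

Each instruction other than a check becomes a rule with $h=1$. This rule tests the state
register and copies the letters it needs, including the next state, from the unchanged
registers. A check $e$ becomes a rule with $h=2$. One result is in the next state, the
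other is in the state $q_e$, and the remaining registers are unchanged in both.

An input determines an initial configuration $s_0$ and a finite set of {\em targets}. One
target has the final state in the state register and $\bot$ elsewhere. For each row of the
table of $e$ there is a target with $q_e$ in the state register, that row in the checked
registers, and $\bot$ elsewhere. The {\em accepting} configurations form the least set
containing
\begin{itemize}
\item every $s$ such that $t\sq s$ for some target $t$, and
\item every $s$ to which a rule can be applied so that all results are accepting.
\end{itemize}
No rule applies in the state $q_e$, so a configuration in this state is accepting iff the
check $e$ succeeds. Hence $\Pi$ accepts the input iff $s_0$ is accepting.

Take new variables $z,r_1,\ldots,r_m,d_1,d_2$ that are not letters. Let $a_1,\ldots,a_N$
list $C\cup\{r_1,\ldots,r_m,d_1,d_2\}$. Put $P=\bigvee_ja_j$ and $P_i=\bigvee_{j\ne
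i}a_j$, and define
$$
\conf{A_1,\ldots,A_m}=K\Bigl(Kz\vee\bigvee_{i=1}^mK(Kr_i\vee KKA_i)\Bigr),
$$
$$
\Phi=K(z\vee P)\wedge KKP,\qquad\qquad\Psi=\bigvee_{i=1}^NK^{i+2}P_i .
$$
To each rule we assign the sequent
\begin{equation}\label{RULE}
\Phi,\conf{R^1},\ldots,\conf{R^h}\To\Psi\vee\conf{L},
\end{equation}
and to an input with targets $t_1,\ldots,t_n$ the sequent
\begin{equation}\label{QUERY}
\Phi,\conf{t_1},\ldots,\conf{t_n}\To\Psi\vee\conf{s_0}.
\end{equation}
In an axiom scheme all variables can be substituted, including $z$ and the $a_i$. The
formulas $\Phi$ and $\Psi$ are there to make such substitutions harmless.

\begin{lem}\label{ROOT}
Suppose $s_0$ is not accepting. Then there is a frame with a point $\rho$ at which the
sequents (\ref{RULE}) hold under all valuations, while (\ref{QUERY}) fails under some
valuation.
\end{lem}
\proof Let $W_0$ consist of the clause frame over the letters, all pairs $(i,A)$ with
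$1\le i\le m$ and $A$ such a clause, and points named $r_1,\ldots,r_m,d_1,d_2$. Thus every
$a_i$ is a point of $W_0$. The other points are $\rho$, $z$, $g$, all non-accepting
configurations, and points $g_{i,1},\ldots,g_{i,i+1}$ for $1\le i\le N$, which form the
$i$-th {\em chain}. Keep the edges of the clause frame and add the following steps:
\begin{itemize}
\item from every point to $\bot$;
\item from $(i,A)$ to $r_i$ and to $KA$;
\item from $\rho$ to each non-accepting $s=(A_1,\ldots,A_m)$, and from $s$ to $z$ and to
all the pairs $(i,A_i)$;
\item along each path $\rho,\,g,\,g_{i,1},\ldots,g_{i,i+1}$;
\item from $g_{i,i+1}$ to every $v\in W_0$ with $v\not\le a_i$.
\end{itemize}
The {\em depth} of a point is the supremum of the numbers of steps on paths to it from
$\rho$. Configurations and $g$ have depth 1, the point $z$ has depth 2, and $g_{i,l}$ has
depth $l+1$. We have $g_{i,l}\le a_j$ iff $i\ne j$. Each point of $W_0$ is above at least
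two chains, since $N\ge3$ and no point of $W_0$ other than $d_l$ is below $d_l$.

Call a valuation {\em proper} if $\rho\Vdash\Phi$ and $\rho\nVdash\Psi$. The {\em standard}
valuation refutes each letter, and each of $z,r_i,d_l$, exactly below the point of that
name. It is proper: only $\rho$ and $g$ refute $P$, the point $g$ forces $z$, and
$g_{i,i+1}$ refutes $P_i$.

\medskip
{\em Claim 1. Under a proper valuation, a point of $W_0$ that refutes $a_i$ is below
$a_i$, and $z$ is refuted only at $\rho$, at configurations, or at $z$.}

For each $i$ choose a point $h_i$ of depth at least $i+2$ that refutes $P_i$. It lies on a
chain or in $W_0$, so $g_{\pi(i),1}\le h_i$ for some $\pi(i)$. The point $g_{\pi(i),1}$
refutes $P_i$. It forces $P$ because $\rho\Vdash KKP$, so it forces $a_i$. Hence $\pi$ is
injective, and so it is a permutation.

Since $h_i$ refutes all $a_j$ with $j\ne i$, it is above no $g_{l,1}$ with $l\ne\pi(i)$.
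So $h_i\notin W_0$, and $h_i$ lies on the chain $\pi(i)$. Comparing depths gives
$\pi(i)\ge i$ for all $i$, so $\pi$ is the identity. Thus $g_{i,1}\Vdash a_i$, which gives
the first assertion. Also $g$ refutes $P$ and $\rho\Vdash K(z\vee P)$, so $g\Vdash z$.
This gives the second.

\medskip
{\em Claim 2. Suppose a valuation is proper and $\rho\nVdash\conf{F_1,\ldots,F_m}$. Then
the points $z$ and $r_i$ refute the variables of the same names, and some non-accepting
$(A_1,\ldots,A_m)$ has $A_i\nVdash F_i$ for all $i$.}

Some $E$-successor $s$ of $\rho$ refutes $Kz$ and all the formulas $K(Kr_i\vee KKF_i)$. By
Claim 1, the only point of depth at least 2 that can refute $z$ is the point $z$. So it
does, and $s$ is a configuration $(A_1,\ldots,A_m)$.

For each $i$ there are $v$ and $u$ with $sEvEu$, $v\nVdash KKF_i$ and $u\nVdash r_i$. A
point reached from $s$ by at least two steps is a clause or one of the $r_j$. By Claim 1,
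$u=r_i$, and therefore $v=(i,A_i)$. The points reached from $(i,A_i)$ by at least two
steps are the parts of $A_i$. One of them refutes $F_i$, hence so does $A_i$.

\medskip
Conversely, suppose the points $z$ and $r_i$ refute their variables. Then any
non-accepting configuration with $A_i\nVdash F_i$ for all $i$ clearly gives
$\rho\nVdash\conf{F_1,\ldots,F_m}$.

Consider now (\ref{RULE}). It holds at $\rho$ unless the valuation is proper and
$\rho\nVdash\conf{L}$. In that case Claim 2 gives a non-accepting $s$ with $A_i\nVdash
L_i$. If $L_i=x_i\vee c$, then $c$ occurs in $A_i$ by Claim 1. If $L_i=Kx_i$, then an inner
part of $A_i$ refutes $x_i$. So the rule applies to $s$ with clauses $B_i$ such that
$B_i\nVdash x_i$. Some result $R^j[B]$ is not accepting. By induction on a clause $R$ in
$x_1,\ldots,x_m$, the point $R[B]$ refutes the formula $R$. Hence
$\rho\nVdash\conf{R^j}$, and (\ref{RULE}) holds at $\rho$.

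Finally, take the standard valuation. Then $\rho\nVdash\conf{s_0}$ by Lemma \ref{CL}. If
$\rho\nVdash\conf{t}$ for a target $t$, then Claim 2 and Lemma \ref{CL} give a
non-accepting $s$ with $t\sq s$, which is impossible. So (\ref{QUERY}) fails at $\rho$.
\fin

The sequents (\ref{RULE}) may fail at other points of this frame. We therefore weaken
them so that they say nothing away from $\rho$. Let $F^*$ be $F$ with every $K$ replaced
by $KK$. With new variables $p_1,\ldots,p_5$ put
$$
\begin{array}{l}
\Phi_0=K(p_1\vee p_2)\wedge K(p_1\vee p_3)\wedge K(p_2\vee p_3)\wedge KK(p_4\vee p_5),\\[3pt]
\Psi_0=Kp_1\vee Kp_2\vee Kp_3\vee K(Kp_4\vee Kp_5).
\end{array}
$$
The {\em guarded form} of $\Gamma\To F$ is $\Phi_0,\Gamma^*\To\Psi_0\vee F^*$. Let $\Ax$
consist of the guarded forms of the sequents (\ref{RULE}). Theorem \ref{SIM} follows from
the next lemma.

\begin{lem}
The guarded form of (\ref{QUERY}) is derivable in $\IEL+\Ax$ iff $s_0$ is accepting.
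\end{lem}
\proof Part ``if''. The modality $KK$ satisfies the three modal axioms of \IEL, so $B\sq
A$ implies $B^*\sq A^*$. By induction on the definition of an accepting $s$, we derive the
guarded form of (\ref{QUERY}) with $s$ in place of $s_0$. If $t\sq s$ for a target $t$,
use $\conf{t}^*\sq\conf{s}^*$. If a rule applies to $s$ with accepting results $R^j[B]$,
substitute $B_i^*$ for $x_i$ in its axiom. Then use the induction hypothesis and
$\conf{L[B]}^*\sq\conf{s}^*$.

Part ``only if''. Suppose $s_0$ is not accepting, and take the graph built in Lemma
\ref{ROOT}. Call its points {\em old}. For each old $v\ne\rho$ add a point $v^-$ with a
step to $v$, and redirect all the original steps into $v$ to $v^-$. Then add a point $y$
with steps from $\rho$ to $y$, from $y$ to $g$, and from $y$ to $s_0$.

The order on old points is unchanged. For an old $w$, the points now reached from $w$ by
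at least two steps are exactly those above its former $E$-successors. So, for an
implication-free $F$, the point $w$ forces $F^*$ in the new frame iff it forces $F$ in the
old frame under the restricted valuation. In particular, the sequents of $\Ax$ hold at
$\rho$ under all valuations.

At all other points the sequent $\Phi_0\To\Psi_0$ holds. Indeed, a new point has at most
two outgoing edges, and they are steps. If it refutes $Kp_1$, $Kp_2$ and $Kp_3$, then one
of their ends refutes two of $p_1,p_2,p_3$, so $\Phi_0$ is refuted. If an old $w\ne\rho$
refutes $K(Kp_4\vee Kp_5)$, then some $E$-successor of $w$ of the form $v^-$ refutes
$Kp_4\vee Kp_5$. So $v$ refutes $p_4\vee p_5$, and $w$ refutes $KK(p_4\vee p_5)$. Thus
$\Ax$ is valid in the new frame.

Extend the standard valuation, refuting each of its variables exactly below the point of
that name. Let $p_1,\ldots,p_5$ be refuted exactly below $g^-$, $s_0^-$, $y$, $g$, $s_0$
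respectively. Only $\rho$ is below two of the first three points, and only $\rho$ and $y$
are below both of the last two. So $\rho\Vdash\Phi_0$ and $\rho\nVdash\Psi_0$. Hence the
guarded form of (\ref{QUERY}) fails at $\rho$ and is not derivable. \fin

\section{One program is enough}\label{SUNIV}

\begin{lem}\label{UNIV}
There are a program ${\cal U}$ and a polynomial-time map from plain programs to inputs of
${\cal U}$ such that a plain program halts iff ${\cal U}$ accepts its image.
\end{lem}
\proof Let $\Pi$ be a plain program with $m$ registers. Rename its letters so that ${\cal
U}$ does not mention them, and take new letters $t_1,\ldots,t_m$ as tags. Put
$$
{\it code}(A_1,\ldots,A_m)=\bigvee_{i=1}^mK(t_i\vee KA_i).
$$
The register $Q$ of ${\cal U}$ initially holds the start state of $\Pi$, and the register
$S$ holds ${\it code}(\bot,\ldots,\bot)$. One more register holds the disjunction of the
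clauses $Ka$, where $a$ ranges over the tags and the letters of $\Pi$, including its
states. By popping a copy of it, ${\cal U}$ can {\em guess} any of these letters or
$\bot$, and nothing else. The remaining registers initially hold $\bot$.

There are two subroutines, whose argument $I$ holds a tag.

\smallskip
$\Read(I)$. Let $U$ be an inner part of $S$. Check $(U,I)$ against the table of all pairs
$(t_i,t_i)$. Return an inner part of $U$.

\smallskip
$\Write(I,X)$. Put $S':=K(I\vee KX)$. Any number of times, let $U$ be an inner part of
$S$, check $(U,I)$ against the table of all pairs $(t_j,t_i)$ with $j\ne i$, and put
$S':=S'\vee KU$. Finally put $S:=S'$.

\smallskip
Suppose $S\sq{\it code}(A_1,\ldots,A_m)$. By Lemma \ref{CL}, an inner part $U$ of $S$ that
contains $t_j$ satisfies $U\sq t_j\vee KA_j$. So the inner parts of $U$ are $\sq A_j$.
Therefore $\Read(t_i)$ returns a clause $\sq A_i$. If $X\sq A$, then after $\Write(t_i,X)$
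we have $S\sq{\it code}(A_1,\ldots,A_{i-1},A,A_{i+1},\ldots,A_m)$.

Describe each instruction of $\Pi$ by a row $(q,q',t_i,t_j,t_l,c)$ listing its states,
registers and letter, with $\bot$ in unused places. Each of the seven kinds of operations
has its own table of such rows. In its main loop ${\cal U}$ chooses a kind, guesses the
last five entries, and checks them together with $Q$ against that table. A successful
check means that the used entries are exactly those of an instruction. Then ${\cal U}$
performs the operation by means of $\Read$ and $\Write$ and moves the new state to $Q$. A
test for the guessed letter $c$ in $x_i$ is performed by checking $(\Read(t_i),c)$ against
the table of all pairs $(a,a)$, where $a$ is a letter of $\Pi$. To accept, ${\cal U}$
checks that $Q$ is the final state of $\Pi$.

By induction on the number of passes through the loop, $\Pi$ can reach the state $Q$ with
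contents $A_1,\ldots,A_m$ such that $S\sq{\it code}(A_1,\ldots,A_m)$. For a pop we use that
an inner part of a clause $\sq A_i$ is $\sq$ some inner part of $A_i$ (Lemma \ref{CL}).
The other operations are monotone. So $\Pi$ halts if ${\cal U}$ accepts. Conversely,
${\cal U}$ can follow any run of $\Pi$ exactly, keeping every $t_i\vee KA_i$ as an inner
part of $S$. \fin

\section{Computing with ordinals}\label{SORD}

All programs in this section are plain. Put $\omega_0=1$ and
$\omega_{j+1}=\omega^{\omega_j}$. Write the Cantor normal form of $\alpha<\varepsilon_0$ as
$\omega^{\alpha(1)}+\ldots+\omega^{\alpha(h)}$ with $\alpha(1)\ge\ldots\ge\alpha(h)$, and
put $\alpha(l)=-1$ for $l>h$. Ordinals are compared lexicographically by these sequences.
The {\em width} of $\alpha$ is
$$
w(\alpha)=\max\{h,w(\alpha(1)),\ldots,w(\alpha(h))\}.
$$
Let $O_j(n)$ be the finite set of ordinals below $\omega_j$ of width at most $n$.

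Fix letters $c_0,c_1,\ldots$ For any clause $A$, let $\ell_j(A)$ be the number of $i\ge0$
with $K^ic_j\sq A$. Define ordinals $o_j(A)<\omega_j$ as follows. Put $o_0(A)=0$. For
$j\ge1$, let $o_j(A)$ be the ordinal $\alpha$ with
$$
\alpha(i)=\max\{o_{j-1}(U): U\mbox{ is an inner part of }A,\ \ell_j(U)\ge i\}\qquad(i\ge1),
$$
where $\max\emptyset=-1$. For $\alpha<\omega_j$ define a clause $[\alpha]_j$ by
$[0]_j=\bot$ and
$$
[\alpha]_j=\bigvee_{l=1}^hK\bigl([\alpha(l)]_{j-1}\vee K^{l-1}c_j\bigr).
$$
By Lemma \ref{CL} and induction on $j$, the maps $\ell_j$ and $o_j$ are monotone with
respect to $\sq$, we have $o_j([\alpha]_j)=\alpha$, and $o_j(A)=\alpha$ implies
$[\alpha]_j\sq A$.

The assignment $A:=c_j\vee KA$ increases $\ell_j(A)$ by exactly one. A test for $c_j$
followed by a pop is possible iff $\ell_j(A)>0$. It decreases $\ell_j(A)$ by at least one,
and can decrease it by exactly one. We call these operations {\em increment} and {\em
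decrement}. A {\em number} $n$ is stored as a clause in $c_0$ with $\ell_0$ equal to $n$.

Loops that decrement copies of the arguments and increment the result compute $\ell_j(A)$,
$\min$, $n\pm1$, $2n$ and $\lfloor n/2\rfloor$ {\em from below}. This means that the
possible results are exactly the numbers not exceeding the true value. All arithmetic in
the programs below is done in this way.

At level $j\ge1$ we use two macros. Let $\alpha=o_j(A)$ and $\gamma=o_j(C)$.
\begin{itemize}
\item {\em Pick $(X,i)$ from $A$}: let $X$ be an inner part of $A$, compute $i$ as
$\ell_j(X)$ from below, and test that $i\ge1$. Then $0\le o_{j-1}(X)\le\alpha(i)$. Every
$i$ with $\alpha(i)\ge0$ can be picked with $o_{j-1}(X)=\alpha(i)$.

\item {\em Insert $(X,i)$}, for $X$ in the letters $c_1,\ldots,c_{j-1}$: build a clause
$I$ in $c_j$ with $\ell_j(I)=i'$, for any $i'\le i$, and put $C:=C\vee K(X\vee I)$. This
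replaces $\gamma(l)$ by $\max\{\gamma(l),o_{j-1}(X)\}$ for $l\le i'$ and changes no other
$\gamma(l)$.
\end{itemize}
For the last assertion, note that the only new inner parts containing $c_j$ are $X\vee I$
and parts of $I$. We have $o_{j-1}(X\vee I)=o_{j-1}(X)$, and $o_{j-1}$ is $0$ on the parts
of $I$.

\begin{lem}\label{ROUT}
For each $j$ there are subroutines $\Meet_j$, $\Less_j$ and $\Next_j$ that leave their
arguments unchanged, return clauses $C$ in the letters $c_1,\ldots,c_j$, and have the
following properties. Here $\alpha=o_j(A)$, $\beta=o_j(B)$ and $\gamma=o_j(C)$.
\begin{enumerate}
\item Every result $C$ of $\Meet_j(A,B,n)$ has $\gamma\le\min\{\alpha,\beta\}$ and
$\gamma\in O_j(n)$. If $\alpha=\beta\in O_j(n)$, then some result has $\gamma=\alpha$.

\item The values $\gamma$ of the results of $\Less_j(A,n)$ are exactly the elements of
$O_j(n)$ below $\alpha$.

\item $\Next_j(A,n)$ returns pairs $(C,n')$ such that $n'\le n$ and every $\delta\in
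O_j(n')$ below $\gamma$ satisfies $\delta\le\alpha$. If $\alpha<\alpha^+$ are consecutive
elements of $O_j(n)$, then some result has $\gamma=\alpha^+$ and $n'=n$.
\end{enumerate}
\end{lem}
\proof Induction on $j$. The subroutine $\Meet_0$ returns $\bot$, while $\Less_0$ and
$\Next_0$ have no results. For $j\ge1$, each subroutine starts with $C:=\bot$. Calls to
level $j-1$ are expanded in place with fresh registers.

\medskip
1. Repeat any number of times: pick $(X,i)$ from $A$, pick $(Y,i')$ from $B$, and insert
$(\Meet_{j-1}(X,Y,n),\min\{i,i',n\})$.

Throughout, $\gamma(l)\le\min\{\alpha(l),\beta(l)\}$ for all $l$, and $w(\gamma)\le n$. If
$\alpha=\beta\in O_j(n)$, we can insert the value $\alpha(i)$ with index $i$ whenever
$\alpha(i)\ge0$.

\medskip
2. Pick $(X,i)$ from $A$. Then repeat any number of times one of two actions:
\begin{itemize}
\item[(a)] pick $(Y,l)$ from $A$ and insert $(\Meet_{j-1}(Y,Y,n),\min\{l,i-1,n\})$;
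\item[(b)] insert $(\Less_{j-1}(X,n),n)$.
\end{itemize}
Action (b) inserts values below $\alpha(i)$, and only (b) affects $\gamma(i)$. So
$\gamma(l)\le\alpha(l)$ for $l<i$, and $\gamma(i)<\alpha(i)$. Hence $\gamma<\alpha$, and
clearly $w(\gamma)\le n$.

Conversely, let $\delta\in O_j(n)$ be below $\alpha$, with the first difference at $i$.
Pick $(X,i)$ with $o_{j-1}(X)=\alpha(i)$. Insert each $\delta(l)\ge0$ with index $l$, by
(a) if $l<i$ and by (b) if $l\ge i$.

\medskip
3. The subroutine has three stages.
\begin{itemize}
\item[(i)] Either put $Z:=\bot$ and $n':=n$, or pick $(X,h)$ from $A$ and put
$(Z,n''):=\Next_{j-1}(X,n)$ and $n':=\min\{h,n''\}$.

\item[(ii)] Either put $p:=0$, or pick $(Y,p)$ from $A$, optionally replace $Y$ by
$\Less_{j-1}(Y,n)$, and put $Z:=\Meet_{j-1}(Z,Y,n)$.

\item[(iii)] Insert $(Z,p+1)$. Then, any number of times, pick $(Y',l)$ from $A$ and
insert $(\Meet_{j-1}(Y',Y',n),\min\{l,p\})$.
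\end{itemize}
Let $\zeta$ be the final value of $o_{j-1}(Z)$. It is at most the value after stage (i),
and $\zeta\le\alpha(p)$ if $p>0$. So $\gamma$ is bounded termwise by the ordinal $\eta$
with exponents $\alpha(1),\ldots,\alpha(p),\zeta$.

Let $\delta\in O_j(n')$ be below $\gamma$, and hence below $\eta$. If $\delta$ first
differs from $\eta$ at a place $\le p$, then $\delta<\alpha$. Otherwise $\delta$ agrees
with $\alpha$ up to $p$, and $\delta(p+1)<\zeta$. If $\delta(p+1)=-1$, then
$\delta\le\alpha$. If not, then $\zeta>0$, so stage (i) used its second option. Since
$w(\delta(p+1))\le n'\le n''$, the induction hypothesis gives $\delta(p+1)\le
o_{j-1}(X)\le\alpha(h)$. Thus $\delta(l)\le\alpha(h)\le\alpha(l)$ for $p<l\le n'\le h$,
and $\delta(l)=-1$ for $l>n'$. Again $\delta\le\alpha$.

Now let $\alpha<\alpha^+$ be consecutive in $O_j(n)$, with the first difference at $i$.
Since no element of $O_j(n)$ lies between them, $\alpha^+(l)=-1$ for $l>i$. For the same
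reason, one of the following cases holds:
\begin{itemize}
\item $\alpha(i)=-1$ and $\alpha^+(i)=0$;
\item $\alpha(i)=\ldots=\alpha(n)\ge0$, and $\alpha(i)<\alpha^+(i)$ are consecutive in
$O_{j-1}(n)$.
\end{itemize}
So stage (i) can produce $o_{j-1}(Z)=\alpha^+(i)$ and $n'=n$, using $h=n$ in the second
case. In stage (ii) take $p=i-1$. If $p>0$, then $\alpha^+(i)\le\alpha^+(p)=\alpha(p)$. So
we can make $o_{j-1}(Y)=\alpha^+(i)$, and the value of $Z$ can be preserved. Stage (iii)
can then produce $\alpha^+$. \fin

The Hardy functions are given by $H^0(n)=n$, $H^{\alpha+1}(n)=H^\alpha(n+1)$ and
$H^\lambda(n)=H^{\lambda[n]}(n)$ for limit $\lambda$. Here
$(\gamma+\omega^{\beta+1})[n]=\gamma+\omega^\beta\cdot(n+1)$ and
$(\gamma+\omega^\lambda)[n]=\gamma+\omega^{\lambda[n]}$. Each $H^\alpha$ is increasing. We
work with a related function that is also monotone in the ordinal:
$$
V(\alpha,n)=\max\bigl(\{n\}\cup\{V(\beta,2n):\beta<\alpha,\ w(\beta)\le2n\}\bigr).
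$$

\begin{lem}\label{HARDY}
$V$ is finite and monotone in both arguments. If $n\ge\max\{1,w(\alpha)\}$, then
$V(\alpha,n)\ge H^\alpha(n)$.
\end{lem}
\proof The maximum is taken over a finite set. Monotonicity in $\alpha$ is immediate, and
the rest is proved by induction on $\alpha$. For the inequality, the case $\alpha=0$ is
trivial. Otherwise let $\beta$ be the predecessor of $\alpha$, or $\alpha[n]$ if $\alpha$
is a limit. Then $w(\beta)\le w(\alpha)+n\le2n$, so $V(\alpha,n)\ge V(\beta,2n)\ge
H^\beta(2n)\ge H^\alpha(n)$. \fin

By a {\em counter machine} we mean a deterministic machine started with zero counters. Its
instructions are increments and conditional decrements, which branch on whether the
counter is zero. We assume that it clears its counters before accepting.

\begin{lem}\label{BUDGET}
Fix $\alpha<\varepsilon_0$. From a counter machine $M$ and a number
$n\ge\max\{1,w(\alpha)\}$ in unary, one can construct in polynomial time a plain program
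$\Pi$ with the following properties. If $\Pi$ halts, then $M$ accepts. If $M$ accepts and
the sum of its counters never exceeds $H^\alpha(n)$, then $\Pi$ halts.
\end{lem}
\proof Fix $k$ with $\alpha<\omega_k$. The program has a clause register $A$, a number
register $b$, and a number register for each counter of $M$. It runs in three phases.

\smallskip
I. Put $A:=[\alpha]_k$ and $b:=n$. Repeat any number of times: $b:=2b$, then
$A:=\Less_k(A,b)$.

\smallskip
II. Simulate $M$ until it accepts. To increment a counter $y$, decrement $b$ and increment
$y$. For a conditional decrement, either put $y:=\bot$ and take the zero branch, or
decrement $y$, increment $b$ and take the other branch.

\smallskip
III. Put $A:=\bot$. Repeat any number of times: $(A,b):=\Next_k(A,b)$, then $b:=\lfloor
b/2\rfloor$. Finally verify $[\alpha]_k\sq A$ and $b\ge n$. By Lemma \ref{CL}, this can be
done by copying, pops and tests.

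\smallskip
The quantity $V(o_k(A),b)$ does not increase from one pass to the next in the loops of
phases I and III. In phase I this follows from Lemma \ref{ROUT}(2) and the monotonicity of
$V$. In phase III, let a pass lead from $(\beta,b)$ to $(\gamma,b')$. Then $2b'\le b$, and
by Lemma \ref{ROUT}(3) every $\delta<\gamma$ of width at most $2b'$ satisfies
$\delta\le\beta$. So $V(\delta,2b')\le V(\beta,b)$ for all such $\delta$, and also $b'\le
V(\beta,b)$. Hence $V(\gamma,b')\le V(\beta,b)$.

Put $B=V(\alpha,n)$ and consider a halting run. Phase II starts with $b\le B$. It ends
with $b=V(0,b)\ge B$, because of the final verification. During phase II the sum of $b$
and the counters never increases, so it is constant. But every incorrect step, that is, a
decrement by more than one or the erasure of a nonzero counter, decreases this sum. So the
simulation is correct, and $M$ accepts.

Conversely, put $(\alpha_0,b_0)=(\alpha,n)$. While $\alpha_i>0$, put $b_{i+1}=2b_i$ and
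let $\alpha_{i+1}$ be the greatest element of $O_k(b_{i+1})$ below $\alpha_i$. By
monotonicity, $V(\alpha_i,b_i)$ is constant, so this sequence ends at $(0,B)$. Phase I can
follow it. Since $B\ge H^\alpha(n)$, phase II can simulate $M$ exactly and end with $b=B$.
The ordinals $\alpha_{i+1}<\alpha_i$ are consecutive in $O_k(b_{i+1})$, so phase III can
follow the sequence backward. It ends with $o_k(A)=\alpha$ and $b=n$, and the final
verification succeeds. \fin

\section{Complexity of the extensions}

A function is {\em provably recursive} in \PA\ if it is computed by a Turing machine whose
termination on all inputs is provable in \PA. A set is provably recursive if its
characteristic function is. We use the theorem of Kreisel, Schwichtenberg and Wainer (see
\cite{FaWa}): for every provably recursive $f:\mathbb{N}\to\mathbb{N}$ there are
$\alpha<\varepsilon_0$ and $c$ such that $f(n)\le H^\alpha(n+c)$ for all $n$.

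\begin{theo}\label{MAIN}
There is a finite set $\Ax$ of implication-free sequents such that $\IEL+\Ax$ is
decidable, and every set provably recursive in \PA\ is polynomial-time many-one reducible
to it. The values of the reductions are implication-free sequents.
\end{theo}
\proof Let $\Ax$ be given by Theorem \ref{SIM} for the program ${\cal U}$ of Lemma
\ref{UNIV}. The logic is decidable by Theorem \ref{FMP}.

Let $S$ be a provably recursive set of binary strings. For a string $x$, let $M_x$ be a
counter machine that first builds a numerical code of $x$ by doublings and increments, and
then simulates a provably terminating Turing machine for $S$. It can be constructed in
polynomial time. The greatest sum of counters reached by the machines $M_x$ with $|x|=n$
is a provably recursive function of $n$. So it is bounded by $H^\alpha(n+c)$ for some
$\alpha$ and $c$, and we may take $c\ge\max\{1,w(\alpha)\}$.

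Lemma \ref{BUDGET}, applied to $M_x$ and $|x|+c$, gives a plain program that halts iff
$x\in S$. Lemma \ref{UNIV} turns it into an input for ${\cal U}$. Theorem \ref{SIM} turns
this input into an implication-free sequent that is derivable in $\IEL+\Ax$ iff $x\in S$.
\fin

\begin{cor}\label{INDEP}
For this $\Ax$, the set of theorems of $\IEL+\Ax$ is not provably recursive in \PA. In
particular, it is not primitive recursive. The finite model property of $\IEL+\Ax$ is true
but unprovable in \PA.
\end{cor}
\proof Suppose the set of theorems is provably recursive. Encode Turing machines so that
each has arbitrarily long codes. Let $S$ consist of the codes $e$ such that the machine
$e$, run on $e$, stops within $2^{|e|}$ steps and its output is not a theorem. Then $S$ is
provably recursive, so Theorem \ref{MAIN} gives a polynomial-time reduction of $S$ to the
logic. For a sufficiently long code $e$ of this reduction we get $e\in S$ iff $e\notin S$,
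a contradiction.

The finite model property holds by Theorem \ref{FMP}. It states that the parallel search
for a derivation and for a finite countermodel always terminates. A proof of it in \PA\
would make the set of theorems provably recursive. \fin

\com We have not proved a matching upper bound: Theorem \ref{FMP} gives no explicit bound
on the size of countermodels. The exact worst-case complexity of finitely axiomatized
implication-free extensions of \IEL\ is left open.

\begin{thebibliography}{99}

\bibitem{ArtProt} S.~Artemov, T.~Protopopescu. Intuitionistic epistemic logic. {\em Review
of Symbolic Logic} 9 (2016), 266--298.

\bibitem{BlvA} W.~J.~Blok, C.~J.~van Alten. On the finite embeddability property for
residuated ordered groupoids. {\em Trans. Amer. Math. Soc.} 357 (2005), 4141--4157.

\bibitem{CaGa} R.~Cardona, N.~Galatos. The FEP for some varieties of fully distributive
knotted residuated lattices. {\em Algebra Universalis} 78 (2017).

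\bibitem{ChZa} A.~Chagrov, M.~Zakharyaschev. {\em Modal Logic}. Clarendon Press, 1997.

\bibitem{ChSc} P.~Chambart, Ph.~Schnoebelen. The ordinal recursive complexity of lossy
channel systems. In {\em LICS 2008}, 205--216.

\bibitem{ChPa} A.~D.~Chopra, F.~Pakhomov. Well-quasi-orders on finite trees and
transfinite sequences. arXiv:2602.09830, 2026.

\bibitem{DeTh} N.~Decker, D.~Thoma. On freeze LTL with ordered attributes. In {\em FoSSaCS
2016}, LNCS 9634, 269--284.

\bibitem{EHR} A.~Ehrenfeucht, D.~Haussler, G.~Rozenberg. On regularity of context-free
languages. {\em Theoretical Computer Science} 27 (1983), 311--332.

\bibitem{FaWa} M.~Fairtlough, S.~S.~Wainer. Hierarchies of provably recursive functions.
In {\em Handbook of Proof Theory}, Elsevier, 1998, 149--207.

\bibitem{HSS} C.~Haase, S.~Schmitz, Ph.~Schnoebelen. The power of priority channel
systems. {\em Logical Methods in Computer Science} 10(4) (2014).

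\bibitem{Jie} P.~M.~Jiewertz. Finite model property for path-shortening modal reduction
principles. arXiv:2612.24713, 2026.

\bibitem{KrYa} V.~N.~Krupski, A.~Yatmanov. Sequent calculus for intuitionistic epistemic
logic. arXiv:1508.07851, 2015.

\bibitem{Lav} R.~Laver. On Fra\"{\i}ss\'e's order type conjecture. {\em Annals of
Mathematics} 93 (1971), 89--111.

\bibitem{NW} C.~St.~J.~A.~Nash-Williams. On well-quasi-ordering infinite trees. {\em Proc.
Cambridge Philos. Soc.} 61 (1965), 697--720.

\bibitem{Pia} M.~Piazza. A Kruskal decision procedure for intuitionistic modal logic IK4.
arXiv:2608.10283, 2026.

\bibitem{Schn} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines
and reset Petri nets. In {\em MFCS 2010}, LNCS 6281, 616--628.

\bibitem{Sheh} V.~B.~Shehtman. An undecidable superintuitionistic propositional calculus.
{\em Soviet Mathematics Doklady} 19 (1978), 656--660.

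\bibitem{WoZa} F.~Wolter, M.~Zakharyaschev. Intuitionistic modal logic. In {\em Logic and
Foundations of Mathematics}, Kluwer, 1999, 227--238.

\end{thebibliography}

\end{document}
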